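# Moment and cost limits of unbiased nested sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unbiased estimation of the mean of a non-negative random variable $X$ with continuous *cdf*, when $X$ can be sampled exactly above any threshold. Walter showed that randomly truncated nested sampling, tuned to a known $\varepsilon>0$, has finite variance and finite expected cost if $\mathrm E[X^{1+\varepsilon}]<\infty$. We determine how far this can be improved by any algorithm which sees only the sampled values. First, a series test characterises the classes $\{\mathrm E[X\psi(\log^+X)]<\infty\}$, $\psi$ non-decreasing, on which one unbiased estimator can have finite variance and a cost with finite $r$-th moment. For the expected cost, a moment of order $X\log X(\log\log X)^s$ is enough if and only if $s\ge1/2$. If the budget is drawn in advance, the condition becomes $s>1/2$. Second, on the class $\{\mathrm E[X^{1+1/N}]<\infty\}$ with $N\ge2$ an integer, Walter's geometric truncation has the best exponential rate of all budgets drawn in advance. Data-dependent stopping multiplies the best rate by a factor which tends to $3+2\sqrt2$ as the order of the moment decreases to 1.

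## 1 Introduction

Nested sampling (Skilling 2006) computes the mean of a non-negative random variable, typically a likelihood under a prior, through the identity
$$m=\mathrm E[X]=\int_0^\infty p_x\,\mathrm dx,\qquad p_x=\mathrm P[X>x].$$
Its only input is a generator of $X$ conditionally on $X>x$. The same generator underlies the Last Particle Algorithm (Guyader et al. 2011) and the Tootsie Pop Algorithm (Huber and Schott 2011).

Walter (2017) unified these methods and removed the truncation bias with the randomisation of McLeish (2011) and Rhee and Glynn (2015). With $N$ particles and a number of iterations with tail $(1-1/N^2)^n$, his estimator has finite variance for tail indices above $1+1/N$. However, $N$ has to be matched to the tail: each $N$ gives an infinite variance for some Pareto law with finite mean. This leaves two questions. What is the weakest moment assumption under which an unbiased estimator can have finite variance and cost? And how light can the tail of that cost be?

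Later work mostly optimises within a given family of estimators. Vihola (2018) generalised the randomisation, and Kahalé (2019) characterised square-integrability and the best truncation law for a given sequence of approximations. Higson et al. (2019) vary the number of particles after a pilot run. Salomone et al. (2018) obtain unbiasedness with fixed thresholds and Markov chain moves. Bounds valid for all algorithms are known in other models, for instance for non-negative estimation of a function of a mean (Jacob and Thiery 2015) and for Gibbs partition functions (Kolmogorov 2018). To our knowledge, the two questions above have not been answered.

This paper gives lower bounds for all algorithms using the conditional generator, together with estimators which match them:

1. A series test is necessary and sufficient for finite variance and a finite $r$-th moment of the cost on a moment class. For $r=1$ the threshold lies at $X\log X\sqrt{\log\log X}$. In particular $\mathrm E[X\log^+X]<\infty$ is not enough.
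2. A second test holds for budgets drawn in advance, as in Walter's scheme. It fails at this threshold, so data-dependent stopping is necessary there.
3. Under $\mathrm E[X^{1+1/N}]<\infty$, the rate $(1-1/N^2)^n$ is the best possible for a budget drawn in advance.
4. Under $\mathrm E[X^{1+\varepsilon}]<\infty$, the best exponential rate with free stopping is $(3+2\sqrt2+o(1))\varepsilon^2$ as $\varepsilon\to0$, against $(1+o(1))\varepsilon^2$ for a budget drawn in advance.

As in Walter (2017), conditional sampling is exact and the cost is the number of samples. The lower bounds concern one estimator working on a whole class of laws. They do not cover methods which use the structure of an underlying model, such as tailor-made importance sampling.

Section 2 sets the framework. Section 3 treats the moment condition and Section 4 the tail of the cost. Section 5 works out a logarithmic scale of examples. The proofs are in the Appendix.

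## 2 Framework

Throughout, $X\ge0$ has a law $\mu$ with continuous *cdf* and finite mean $m$. We write $\Lambda(x)=-\log p_x$.

### 2.1 Estimators and cost

A *call* at a threshold $x\ge0$ returns a fresh draw from $\mu(\cdot\mid X>x)$, or $+\infty$ if $p_x=0$. An estimator has a random seed whose law does not depend on $\mu$. Its thresholds, its decision to stop and its real output $Z$ are measurable functions of the seed and of the previous answers. Its cost $\tau$ is the number of calls.

**Definition 1.** An estimator is *valid* on a class $\mathcal C$ of laws if, for every $\mu\in\mathcal C$,
$$\tau<\infty\ \text{a.s.},\qquad \mathrm E[Z]=m,\qquad \mathrm E[Z^2]<\infty .$$
It has a *preset budget* $T$ if $T$ is a finite function of the seed alone and $\tau\le T$ a.s. for every $\mu\in\mathcal C$.

No bound uniform in $\mu$ is required on the variance.

### 2.2 Increasing random walks

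An increasing random walk starts with a call at 0 and makes each further call at its last answer. Merge the states of $N$ independent walks into $X_1<X_2<\cdots$, and let $M_x$ be the number of states not exceeding $x$.

We use the following known fact (Guyader et al. 2011; Huber and Schott 2011; Walter 2017, Section 2). The $\Lambda(X_i)$ are the arrival times of a Poisson process $\Pi$ of rate $N$, and $M_x=\Pi(\Lambda(x))$. In particular
$$\mathrm E[s^{M_x}]=p_x^{N(1-s)},\qquad 0\le s<1. \tag{1}$$
Always moving the lowest walk produces $X_1,\dots,X_{n+1}$ with $N+n$ calls.

Walter's estimator with the geometric parameter $\beta_{\rm app}$ of his Section 3.1 is
$$\widehat Z_N=\int_0^\infty\Big(1-\frac1N\Big)^{M_x}\frac{\mathbf 1_{M_x\le G}}{(1-1/N^2)^{M_x}}\,\mathrm dx,\qquad \mathrm P[G\ge n]=\Big(1-\frac1{N^2}\Big)^n, \tag{2}$$
with $G$ independent of the walks. It has the preset budget $N+G$.

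## 3 Minimal moment condition

### 3.1 The series test

Fix $r>0$ and a non-decreasing function $\psi:[0,\infty)\to[1,\infty)$. Set
$$\mathcal C_\psi=\{\mu:\mathrm E[X\psi(\log^+X)]<\infty\},\qquad c_k=\frac{4^{rk}}{\psi(2^k)^2}\quad(k\ge1).$$

**Proposition 1 (Series test).**

(a) *There is an estimator valid on $\mathcal C_\psi$ with $\mathrm E[\tau^r]<\infty$ for every $\mu\in\mathcal C_\psi$ if and only if*
$$\sum_k\frac{c_k}{\log^{2r}(e+1/c_k)}<\infty. \tag{3}$$

(b) *There is an estimator valid on $\mathcal C_\psi$ with a preset budget such that $\mathrm E[T^r]<\infty$ if and only if*
$$\sum_kc_k<\infty. \tag{4}$$

This is the combination of Propositions 2, 3 and 4 below. The estimators we construct are non-negative, while the lower bound allows signed outputs.

The two series have a simple interpretation. Measuring the contribution to $m$ near $\log x=2^k$ up to a constant factor takes about $4^k$ calls. This contribution may be as large as $1/\psi(2^k)$, so it has to be measured with probability about $\psi(2^k)^{-2}$. This gives (4). Recognising that it is far below its maximum is cheaper than measuring it, which gives the logarithm in (3).

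### 3.2 Estimator with a preset budget

Let $x_0=0$ and $x_k=\exp(2^k)$ for $k\ge1$. For $k\ge0$ let $N_k=2^{k+1}$, so that $x_{k+1}=e^{N_k}$, and put
$$m_k=\int_{x_k}^{x_{k+1}}p_x\,\mathrm dx,\qquad \bar m_k=\int_{x_k}^{x_{k+1}}\max(p_x,e^{-2N_k})\,\mathrm dx\le m_k+e^{-N_k}.$$
With $N=N_k$ walks and an independent $G$ such that $\mathrm P[G\ge j]=(1-1/N)^j$, define
$$A_k=\int_{x_k}^{x_{k+1}}\Big(1-\frac1N\Big)^{\min(M_x,\,2N^2)}\mathbf 1_{M_x\le 2N^2+G}\,\mathrm dx .$$

**Lemma 1 (Statistical properties of $A_k$).** *One has $\mathrm E[A_k]=m_k$ and $\mathrm E[A_k^2]\le16\,\bar m_k^2$. The cost is $N+2N^2+G$, whose $r$-th moment is at most $C_r4^{rk}$.*

Set $\psi_0=1$ and $\psi_k=\min(\psi(2^k),k2^{rk})$ for $k\ge1$. Let $B_k$ be Bernoulli variables with mean $\psi_k^{-2}$, and take all the $A_k$ and $B_k$ independent. We compute $A_k$ only if $B_k=1$.

**Proposition 2.** *Under (4), $Z=\sum_{k\ge0}B_k\psi_k^2A_k$ is valid on $\mathcal C_\psi$ and has a preset budget with $\mathrm E[T^r]<\infty$.*

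### 3.3 Screened estimator

We now place cheap tests before $A_k$ and play Russian roulette when they find the block negligible. Pilot runs are familiar in nested sampling (Higson et al. 2019). Continuation probabilities set by a pilot also appear for nested expectations in arXiv:2612.50848.

Put
$$\tilde c_k=4^{rk}/\psi_k^2,\qquad \ell_k=\log(e+1/\tilde c_k),$$
and let $R_k$ be the least integer $R\ge0$ with $(5/8)^R\le\ell_k^{-2r}$. Test number $j$ of block $k$ uses $K=\lceil128j^2N_k/\ell_k^2\rceil$ fresh walks. It answers "small" if
$$\psi_k\int_{x_k}^{x_{k+1}}e^{-\min(M_x/K,\;2N_k)}\,\mathrm dx\le e^{-3\ell_k/4}. \tag{5}$$

**Algorithm 1** (contribution $Z_k$ of block $k$).

1. If $B_k=0$, return 0. Otherwise set $V=1$.
2. For $j=1,\dots,R_k$, run test $j$. If it answers "small", toss a fair coin: return 0 on tails, and double $V$ on heads.
3. Return $\psi_k^2VA_k$, with $A_k$ computed from fresh walks.

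**Proposition 3.** *Under (3), the sum $Z=\sum_{k\ge0}Z_k$ of independent contributions is valid on $\mathcal C_\psi$, and $\mathrm E[\tau^r]<\infty$ for every $\mu\in\mathcal C_\psi$.*

### 3.4 Lower bound

The tool is a sequential information inequality of higher order, in the tradition of Bhattacharyya (1946), Wolfowitz (1947) and Seth (1949). We need a version with finite differences, in which the cost is evaluated under one law only.

For an integer $d\ge1$ and $\eta>0$, write
$$\Delta f=\sum_{j=0}^d(-1)^{d-j}\binom dj f(j\eta/d).$$

**Lemma 2 (Information inequality).** *Let $\lambda$ be a locally integrable hazard rate on $[0,\infty)$ with infinite integral. Let $g$ be measurable with $|g|\le1$, let $0<\eta\le1/2$, and let $\mu_\theta$ have hazard rate $(1+\theta g)\lambda$. Suppose that $1\le\tau<\infty$ a.s. and $\mathrm E_\theta[Z^2]\le v$ for all $\theta\in[0,\eta]$. Then*
$$\big(\Delta\,\mathrm E_\theta[Z]\big)^2\le C_d\,v\,\mathrm E_0\big[\min(1,\eta^2\tau)^d\big],$$
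*where $C_d$ depends only on $d$.*

We apply it to laws with a narrow spike at every $x_k$, a multiscale version of the spike-and-plateau example of Skilling (2006). Baire's theorem provides the uniform bound $v$.

**Proposition 4 (Necessity).** *Consider an estimator valid on $\mathcal C_\psi$. If $\mathrm E[\tau^r]<\infty$ for every $\mu\in\mathcal C_\psi$, then (3) holds. If it has a preset budget with $\mathrm E[T^r]<\infty$, then (4) holds.*

**Remark 1.** With no moment requirement on the cost, a valid estimator on $\mathcal C_\psi$ exists if and only if $\psi$ is unbounded. In particular, none is valid on the class of all laws with finite mean.

## 4 Cost for heavy-tailed random variables

We return to Walter's assumption. Let $a=1+\varepsilon\in(1,2)$ and $\mathcal L^a=\{\mu:\mathrm E[X^a]<\infty\}$. We define two rates:

- $\beta_{\rm pre}(a)$ is the supremum of the $\beta$ for which some estimator valid on $\mathcal L^a$ has a preset budget with $\mathrm E[e^{\beta T}]<\infty$.
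- $\beta_{\rm free}(a)$ is the supremum of the $\beta$ for which some estimator valid on $\mathcal L^a$ has $\mathrm E[e^{\beta\tau}]<\infty$ for every $\mu\in\mathcal L^a$.

### 4.1 Optimality of geometric randomisation

**Proposition 5 (Bounds on the rates).** *For every $s\in(2,a/\varepsilon)$,*
$$\beta_{\rm pre}(a)\le-\log(1-\varepsilon^2),\qquad \beta_{\rm free}(a)\le\frac2{s-2}\log\frac{a^{1-s}}{a-s\varepsilon}. \tag{6}$$

The proof uses only Pareto laws. A lighter cost would allow their mean $b/(b-1)$ to be continued analytically through $b=1$. The Hölder step in the second bound is borrowed from moment criteria for stochastic exponentials (see Grigelionis and Mackevičius 2003).

**Corollary 1.** *For every integer $N\ge2$, estimator (2) is valid on $\mathcal L^{1+1/N}$, and*
$$\beta_{\rm pre}(1+1/N)=-\log(1-1/N^2).$$
*Moreover $\beta_{\rm pre}(1+\varepsilon)\sim\varepsilon^2$ as $\varepsilon\to0$.*

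Walter proposed this geometric parameter as an approximate minimiser of the product of cost and variance. For the exponential rate of a preset budget it is exactly optimal, over all estimators.

### 4.2 Sequential estimator

To do better, we add walks one at a time for as long as a threshold looks easier to reach than the moment assumption allows. Unbiasedness comes from conditioning on the stopping point, as in Girshick et al. (1946) and Blackwell (1947).

Fix $z\in(0,1+\sqrt2)$, take $\varepsilon<1/z$ and set $n_0=\lceil\varepsilon^{-2/3}\rceil$. For an integer $y\ge n_0$ let $\kappa=(1-z\varepsilon)y$. Let $D_i$ be the number of states of the $i$-th walk not exceeding $e^y$, and let $Q_n=D_1+\dots+D_n$. For $n\ge n_0$ and $j\le\kappa n$, put
$$w(n,j)=\mathrm P[D_1=0\mid Q_n=j,\ Q_i\le\kappa i\text{ for }n_0\le i\le n].$$
Given $Q_n=j$, the vector $(D_1,\dots,D_n)$ is multinomial with equal cell probabilities. Hence $w$ does not depend on $\mu$.

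**Algorithm 2** (estimator $\hat p_y$ of $\mathrm P[X>e^y]$).

1. Set $j_0=\lfloor\kappa n_0\rfloor+1$ and draw $G$ with $\mathrm P[G\ge j]=(1-1/n_0)^j$.
2. Run $n_0$ walks up to $e^y$. Return 0 as soon as their total count exceeds $j_0+G$. If $j_0\le Q_{n_0}\le j_0+G$, return $(1-1/n_0)^{j_0}$.
3. Otherwise run walks $n=n_0+1,\dots,y$ in turn. Stop as soon as the total count exceeds $\kappa n$ during walk $n$.
4. Return $w(\nu,Q_\nu)$, where $\nu$ is the number of completed walks.

Given $\beta>0$, let $B_y$ be Bernoulli variables with mean $\pi_y=e^{-\beta(n_0+2)y}$. Let $\xi$ be the answer to a call at 0 and $\xi_y$ the answer to a call at $e^y$. With all components independent, and simulated only when needed, define
$$Z=\min(\xi,e^{n_0})+\sum_{y\ge n_0}\frac{B_y}{\pi_y}\,\hat p_y\,\big(\min(\xi_y,e^{y+1})-e^y\big). \tag{7}$$

**Proposition 6.** *Fix $z\in(0,1+\sqrt2)$ and $0<\beta_0<(1+z)^2/2$. For all sufficiently small $\varepsilon$, estimator (7) with $\beta=\beta_0\varepsilon^2$ is valid on $\mathcal L^{1+\varepsilon}$, and $\mathrm E[e^{\beta\tau}]<\infty$ for every law in this class.*

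**Corollary 2 (Gain from data-dependent stopping).** *As $\varepsilon\to0$,*
$$\beta_{\rm free}(1+\varepsilon)\sim(3+2\sqrt2)\,\varepsilon^2,\qquad \frac{\beta_{\rm free}(1+\varepsilon)}{\beta_{\rm pre}(1+\varepsilon)}\to3+2\sqrt2 .$$

## 5 Example

Take $\psi(t)=(1+t)^r\log^s(e+t)$ with $s\ge0$. This corresponds to a moment of order $X(\log X)^r(\log\log X)^s$, and $c_k\asymp k^{-2s}$. Proposition 1 says when a valid estimator with a finite $r$-th moment of the cost exists:

| | $s<1/2$ | $s=1/2$ | $s>1/2$ |
|---|---|---|---|
| Preset budget | no | no | yes |
| Free stopping | no | if and only if $r>1/2$ | yes |

For instance, let $p_x=1/(x\log^bx)$ for large $x$, with $b>2$. For every $N$, Walter's estimators have infinite variance, even without truncation, because the integral $\int_0^\infty\int_0^xp_xp_{x'}^{1-1/N}\mathrm dx'\mathrm dx$ in his variance formula diverges.

The screened estimator with $r=1$ and $s=1/2$ has finite variance and finite expected cost for all these laws. The same estimator covers every law with a moment of order greater than 1, with no tuning. Averaging its replicas within a given budget then yields a Central Limit Theorem at the square-root rate (Glynn and Whitt 1992).

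## 6 Conclusion

With exact conditional sampling, the moment of order $1+\varepsilon$ used by unbiased nested sampling can be lowered to $X\log X\sqrt{\log\log X}$, and test (3) gives the exact boundary. Geometric truncation has the best exponential rate among preset budgets when $1/\varepsilon$ is an integer. Data-dependent stopping improves both the moment condition and, for small $\varepsilon$, the rate.

We have not determined $\beta_{\rm free}(a)$ at a fixed $a$, nor $\beta_{\rm pre}(a)$ when $1/(a-1)$ is not an integer. The new estimators are designed to reach the bounds, and their constants have not been tuned for practical use.

## Appendix

The letter $C$ denotes finite constants which do not depend on the block index $k$ or the level $y$.

### Proof of Lemma 1

Averaging over $G$ turns the integrand of $A_k$ into $(1-1/N)^{M_x}$. By (1) this has mean $p_x$, so $\mathrm E[A_k]=m_k$.

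The integrand is at most $(1-1/N)^{M_x}+e^{-2N}$. Put $\bar p_x=\max(p_x,e^{-2N})$. By (1), the first term has $L^2$ norm
$$p_x^{1-1/(2N)}\le\bar p_x^{\,1-1/(2N)}\le e\,\bar p_x .$$
Minkowski's inequality gives $\|A_k\|_2\le(e+1)\bar m_k\le4\bar m_k$.

Only the first $2N^2+G+1$ states are needed, and $\mathrm E[G^r]\le C_rN^r$. ∎

### Proof of Proposition 2

We start with three observations which also serve for Proposition 3.

(i) For $k\ge1$, $\tilde c_k=\max(c_k,k^{-2})$. Hence each of (3) and (4) remains true with $\tilde c_k$ in place of $c_k$. In both cases $(\tilde c_k)$ is bounded. Thus $\sum\psi_k^{-2}=\sum4^{-rk}\tilde c_k<\infty$, and a.s. only finitely many $B_k$ equal 1.

(ii) Put $u_k=\psi_k\bar m_k$. Since $\psi_k\le\psi(\log^+x)$ on $[x_k,x_{k+1})$,
$$\sum_ku_k\le\int_0^\infty\psi(\log^+x)p_x\,\mathrm dx+\sum_k\psi_ke^{-N_k}\le\mathrm E[X\psi(\log^+X)]+C<\infty .$$

(iii) Let $\tau_k$ be independent non-negative integer variables with $\sum\mathrm E[\tau_k^r]<\infty$. Then $\mathrm E[(\sum\tau_k)^r]<\infty$. For $r\le1$ this is subadditivity. For $r>1$ it follows from $\tau_k\le\tau_k^r$ and the inequality of Rosenthal (1970),
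$$\mathrm E\Big[\Big(\sum\tau_k\Big)^r\Big]\le C_r\Big(\sum\mathrm E[\tau_k^r]+\Big(\sum\mathrm E[\tau_k]\Big)^r\Big).$$

Now the terms of $Z$ are independent and non-negative. By Lemma 1 they have means $m_k$ and second moments at most $16u_k^2$. So $\mathrm E[Z]=m$ and $\mathrm E[Z^2]\le m^2+16\sum u_k^2<\infty$.

The cost of block $k$ depends only on the seed, and its $r$-th moment is at most $C\psi_k^{-2}4^{rk}=C\tilde c_k$. Observation (iii) concludes. ∎

### Proof of Proposition 3

Fix $k$ and drop it from $N_k,\ell_k,R_k$. We have $1\le\ell^2\le N$, because $\ell\le\log(e+\max(1,k^2))$.

*Accuracy of the tests.* Let $\Pi$ be the Poisson process of rate $K$ used in test $j$. By Doob's inequality,
$$\mathrm P\Big[\sup_{t\le2N}|\Pi(t)/K-t|\ge\ell/4\Big]\le\frac{32N}{K\ell^2}\le\frac1{4j^2}.$$
Outside this event, $\min(M_x/K,2N)$ and $\min(\Lambda(x),2N)$ differ by less than $\ell/4$ for all $x$. For $\Lambda(x)>2N$ this uses the monotonicity of $\Pi$. The left side of (5) then lies strictly between $u_ke^{-\ell/4}$ and $u_ke^{\ell/4}$. Hence the probability $s_j$ of the answer "small" satisfies
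$$s_j\ge\frac34\ \text{ if }u_k\le e^{-\ell},\qquad s_j\le\frac1{4j^2}\ \text{ if }u_k\ge e^{-\ell/2}.$$

*Mean and variance.* Set $V=0$ if a coin shows tails. Given $B_k=1$, the weight $V$ is a product of $R$ independent factors with mean 1 and second moments $1+s_j$. Therefore
$$\mathrm E[Z_k]=m_k,\qquad \mathrm E[Z_k^2]\le16u_k^2\prod_{j\le R}(1+s_j).$$
If $u_k\ge e^{-\ell/2}$, the product is at most $e^{\pi^2/24}<2$. Otherwise it is at most $2^R\le2\ell^{3r}$, and then
$$\mathrm E[Z_k^2]\le32\,\ell^{3r}e^{-\ell/2}u_k\le Cu_k .$$
By (ii), $\sum\mathrm E[Z_k^2]<\infty$. So $Z$ is unbiased with finite variance.

*Cost.* Test $j$ takes at most $3NK\le Cj^24^k/\ell^2$ calls. If $J$ tests are run, they cost at most $CJ^34^k/\ell^2$ in total. Let $\tau_k$ be the cost of block $k$.

Suppose $u_k\le e^{-\ell}$. Each round is survived with probability $1-s_j/2\le5/8$. Given $B_k=1$, we thus have $\mathrm E[J^{3r}]\le C$, and step 3 is reached with probability at most $\ell^{-2r}$. Hence $\mathrm E[\tau_k^r]\le C\tilde c_k\ell_k^{-2r}$.

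Suppose $u_k>e^{-\ell}$. Since $J^3\le R^3\le C\ell^2$, we have $\mathrm E[\tau_k^r]\le C\tilde c_k$. Also $e^{-\ell}=\tilde c_k/(1+e\tilde c_k)$ and $(\tilde c_k)$ is bounded, so $\tilde c_k\le Cu_k$.

In both cases $\mathrm E[\tau_k^r]\le C(\tilde c_k\ell_k^{-2r}+u_k)$. This is summable by (i) and (ii), and (iii) concludes. ∎

### Proof of Lemma 2

Continue making calls at 0 after time $\tau$. Let $y_i$ and $\xi_i$ be the $i$-th threshold and answer, and let $\mathcal F_n$ be generated by the seed and $\xi_1,\dots,\xi_n$. Put
$$e_i=\int_{y_i}^{\xi_i}\lambda,\qquad \gamma_i=\int_{y_i}^{\xi_i}g\lambda,\qquad S_n=\sum_{i\le n}\big(g(\xi_i)-\gamma_i\big).$$
Under $\mathrm P_0$ and given $\mathcal F_{i-1}$, the variable $e_i$ is standard exponential. Both $g(\xi_i)$ and $\gamma_i$ have conditional mean $\int_{y_i}^\infty g(x)\lambda(x)p_x\,\mathrm dx/p_{y_i}$. So $(S_n)$ is a martingale whose increments are at most $1+e_i$ in absolute value.

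The likelihood ratio of $\mathrm P_\theta$ to $\mathrm P_0$ on $\mathcal F_n$ is the entire function
$$L_n(\theta)=\prod_{i\le n}\big(1+\theta g(\xi_i)\big)e^{-\theta\gamma_i}.$$
For complex $\zeta$ we have $|1+\zeta|\le\exp(\operatorname{Re}\zeta+|\zeta|^2/2)$. Hence $|L_n(\theta)|\le\exp(|\theta||S_n|+n|\theta|^2/2)$. With $W_n=\max(\sqrt n,\max_{i\le n}|S_i|)$, this gives
$$|L_n(\theta)|\le e^2\quad\text{for all complex }\theta\text{ with }|\theta|W_n\le1. \tag{8}$$

Let
$$\sigma=\min\{n:\eta W_n>1/2\},\qquad n_\eta=\lfloor\eta^{-2}\rfloor,\qquad Y=\min(1,2\eta W_\tau).$$
Then $1\le\sigma\le n_\eta$ and $Y\ge\eta$.

*The event $\tau<\sigma$.* By (8), Cauchy's estimate on discs of radius $1/(2W_\tau)$ gives $|L_\tau^{(d)}|\le e^2d!\,(2W_\tau)^d$ on $[0,\eta]$. Hence
$$|\Delta L_\tau|\le(\eta/d)^d\sup_{[0,\eta]}|L_\tau^{(d)}|\le e^2Y^d .$$
By the Cauchy–Schwarz inequality,
$$\big|\Delta\,\mathrm E_\theta[Z;\tau<\sigma]\big|=\big|\mathrm E_0[Z\,\Delta L_\tau;\tau<\sigma]\big|\le e^2\big(v\,\mathrm E_0[Y^{2d}]\big)^{1/2}.$$

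*The event $\sigma\le\tau$.* Here $Y=1$. Applying (8) at time $\sigma-1$ gives $L_\sigma(\theta)\le2e^2\exp(\eta e_\sigma)$ for $\theta\in[0,\eta]$. We split according to whether $e_\sigma\le1/\eta$, and bound the other part by summing over the $n_\eta$ possible values of $\sigma$:
$$\mathrm P_\theta[\sigma\le\tau]=\mathrm E_0[L_\sigma(\theta);\sigma\le\tau]\le2e^3\,\mathrm P_0[\sigma\le\tau]+4e^3\eta^{-2}e^{-1/\eta}.$$
Since $\eta^{-2}e^{-1/\eta}\le C_d\eta^{2d}$ and $Y\ge\eta$, the right side is at most $C_d\mathrm E_0[Y^{2d}]$. Thus $(\mathrm E_\theta[Z;\sigma\le\tau])^2\le C_dv\,\mathrm E_0[Y^{2d}]$.

*The moment of $Y$.* A martingale started at 0, with increments $\delta_i$, satisfies for $p\ge2$
$$\mathrm E\big[\sup_n|S_n|^p\big]\le C_p\Big(\mathrm E\Big[\Big(\sum_i\mathrm E[\delta_i^2\mid\mathcal F_{i-1}]\Big)^{p/2}\Big]+\sum_i\mathrm E|\delta_i|^p\Big)$$
(Burkholder 1973, Theorem 21.1). Apply this with $p=2d$ to $S$ stopped at $\tau'=\min(\tau,n_\eta)$. It gives $\mathrm E_0[W_{\tau'}^{2d}]\le C_d\mathrm E_0[\tau'^d]$. Therefore
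$$\mathrm E_0[Y^{2d}]\le\mathrm P_0[\tau>n_\eta]+C_d\mathrm E_0[(\eta^2\tau')^d]\le C_d\mathrm E_0[\min(1,\eta^2\tau)^d].$$
Adding the contributions of the two events proves the lemma. ∎

### Proof of Proposition 4

By adding one call we may assume $\tau\ge1$. Write $\Psi_k=\psi(2^k)$ and fix an integer $d>r$.

*Step 1: spiked laws.* Let
$$\mathcal U=\{(u_k)_{k\ge2}\in\ell^1:k^{-2}\le u_k\le1\},$$
which is a closed subset of $\ell^1$. For $u\in\mathcal U$, set $H_1=0$, $H_k=\log(x_k\Psi_k/u_k)$ for $k\ge2$, and $h_k=H_{k+1}-H_k$. Since $\psi$ is non-decreasing,
$$h_k\ge2^k-2\log k\ge2^{k-1}\qquad(k\ge1).$$
Let $\mu_u$ have hazard rate $h_k$ on $J_k=[x_k-1,x_k]$ for $k\ge1$, and 0 elsewhere.

For $k\ge2$, the gap $[x_{k-1},x_k-1]$ has length at least $x_k/2$, and $p_x=u_k/(x_k\Psi_k)$ on it. Hence $\mathrm E[X\psi(\log^+X)]\le x_1\Psi_1+\sum u_k$, and $\mu_u\in\mathcal C_\psi$.

*Step 2: a uniform bound.* The density of the answer to a call is, at each point, continuous in $u$. The quantity $\mathrm E_u[Z^2]$ is a sum over $n$ of integrals of $Z^2\mathbf 1_{\tau=n}$ against products of $n$ such densities. By Fatou's lemma it is lower semicontinuous in $u$.

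The closed sets $\{u:\mathrm E_u[Z^2]\le v\}$, $v\in\mathbb N$, cover $\mathcal U$. By Baire's theorem there are $u^\circ\in\mathcal U$, $\delta\in(0,1)$ and $v$ such that $\mathrm E_u[Z^2]\le v$ for all $u\in\mathcal U$ with $\|u-u^\circ\|_1\le2\delta$.

*Step 3: moving one spike.* Take $u^*\in\mathcal U$ within distance $\delta$ of $u^\circ$. Let $k$ be large, so that $u^*_k\le\delta$, and let $1\le\rho\le\log(\delta k^2)$. Let $\mu_{k,\rho}$ be the law obtained by replacing $u_k^*$ with $\delta e^{-\rho}$, and let $\lambda$ be its hazard rate. With the $h_j$ of this law, put
$$g=2^{k-2}\Big(\frac{\mathbf 1_{J_k}}{h_k}-\frac{\mathbf 1_{J_{k-1}}}{h_{k-1}}\Big),\qquad \eta=2^{2-k}\rho .$$
Then $|g|\le1$, and $\eta\le1/2$ for large $k$.

The hazard rate $(1+\theta g)\lambda$ corresponds to multiplying the $k$-th coordinate by $\exp(2^{k-2}\theta)$ and leaving the others unchanged. For $\theta\in[0,\eta]$ this coordinate stays in $[k^{-2},\delta]$, so the bound of Step 2 holds.

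The function $\Gamma(x)=-\int_0^xg\lambda$ is non-negative and equals $2^{k-2}$ on the gap before $J_k$. By unbiasedness, $\mathrm E_\theta[Z]=\int p_xe^{\theta\Gamma(x)}\mathrm dx$. Keeping only that gap,
$$\Delta\,\mathrm E_\theta[Z]=\int_0^\infty p_x\big(e^{\eta\Gamma(x)/d}-1\big)^d\mathrm dx\ge\frac{\delta e^{-\rho}}{2\Psi_k}(e^{\rho/d}-1)^d\ge\frac{\delta(1-e^{-1/d})^d}{2\Psi_k}.$$
Lemma 2 now gives, with $C$ independent of $k$ and $\rho$,
$$\Psi_k^{-2}\le C\,\mathrm E_{\mu_{k,\rho}}\big[\min(1,\eta^2\tau)^d\big]. \tag{9}$$

*Step 4: summation.* If $\eta_{k+1}\le\frac34\eta_k$ for all the indices considered, then for all $t>0$
$$\sum_k\eta_k^{-2r}\min(1,\eta_k^2t)^d\le Ct^r. \tag{10}$$
Indeed, the terms on either side of $\eta_k^2t=1$ are dominated by geometric series, because $0<r<d$.

For a preset budget, take $\rho=1$ and $\eta_k=2^{2-k}$. In (9), bound $\tau$ by $T$, whose law does not depend on $\mu$. Multiply by $\eta_k^{-2r}$ and sum over large $k$. By (10) we obtain (4).

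For free stopping, let $(b_k)$ be any positive summable sequence, and put
$$\tilde b_k=\sum_{j\le k}2^{j-k}(b_j+j^{-2}).$$
This sequence is summable, with $\tilde b_k\ge b_k+k^{-2}$ and $\tilde b_{k+1}\ge\tilde b_k/2$. By changing only a far tail of $u^\circ$, choose $u^*$ with $u_k^*=\tilde b_k$ for all large $k$.

Take $\rho_k=\log(\delta/\tilde b_k)$. Then $\mu_{k,\rho_k}=\mu_{u^*}$ is the same law for all large $k$. Moreover $\rho_k\to\infty$ and $\rho_{k+1}\le\rho_k+\log2$, so $\eta_k=2^{2-k}\rho_k$ eventually satisfies the condition of (10). Since $\rho_k\le\log(1/b_k)$ and $\mathrm E_{u^*}[\tau^r]<\infty$, inequalities (9) and (10) yield
$$\sum_{k\text{ large}}\frac{c_k}{\log^{2r}(1/b_k)}<\infty\quad\text{for every positive summable }(b_k). \tag{11}$$

*Step 5: choice of $(b_k)$.* First, $c_k\to0$. Otherwise some subsequence $(c_{k_j})$ is bounded away from 0, and a sequence with $b_{k_j}=(j+1)^{-2}$ contradicts (11).

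So all the terms can be arranged as $c_{k_1}\ge c_{k_2}\ge\cdots$. Taking $b_{k_j}=(j+1)^{-2}$ gives $\sum_jc_{k_j}/\log^{2r}(j+1)<\infty$. By monotonicity, $c_{k_j}\le C\log^{2r}(j+1)/j$. Hence $\sum c_k^2<\infty$.

Finally, (11) with $b_k=c_k^2$ gives (3). ∎

### Proof of Remark 1

Inequality (9) uses only validity. With the fixed law $\mu_{u^*}$ of Step 4, its right side tends to 0 by dominated convergence. So $\Psi_k\to\infty$.

Conversely, suppose $\psi$ is unbounded. In Proposition 2 take $B_k=\mathbf 1_{U\le\psi_k^{-2}}$ with a single uniform variable $U$. Only finitely many blocks are computed and the mean is unchanged. Minkowski's inequality gives $\|Z\|_2\le4\sum\psi_k\bar m_k<\infty$. ∎

### Proof of Proposition 5

Take $s=2$ in the preset case. Suppose that a valid estimator has an exponential moment of order $\beta$ strictly above the relevant bound in (6). By continuity, choose $b>a$ with $s(b-1)<b$ such that $\beta$ still exceeds this bound when $a$ is replaced by $b$.

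Under the Pareto law $p_x=\min(1,x^{-b})$, the variables $Y_i=\log(\xi_i/\max(y_i,1))$ are *iid* exponential with rate $b$ and independent of the seed. Here the calls are continued after $\tau$ as in the proof of Lemma 2. The likelihood ratio of the Pareto law with index $\zeta$ is
$$L_n(\zeta)=(\zeta/b)^ne^{(b-\zeta)(Y_1+\dots+Y_n)}.$$
For complex $\zeta$ near $[1,b]$ we have $\mathrm E_b|L_n(\zeta)|^s=\phi(\zeta)^n$, where
$$\phi(\zeta)=\frac{b^{1-s}|\zeta|^s}{b-s(b-\operatorname{Re}\zeta)}.$$
On $[1,b]$, the derivative $(\log\phi)'(t)=s/t-s/(b-s(b-t))$ is non-positive. So $\phi\le\phi(1)=b^{1-s}/(b-s(b-1))$ on this segment.

With a preset budget, independence gives
$$\mathrm E_b[|L_n(\zeta)|^2;\tau=n]\le\phi(\zeta)^n\,\mathrm P[T\ge n]\le C\big(\phi(\zeta)e^{-\beta}\big)^n.$$
With free stopping, Hölder's inequality gives
$$\mathrm E_b[|L_n(\zeta)|^2;\tau=n]\le C\big(\phi(\zeta)^{2/s}e^{-\beta(1-2/s)}\big)^n.$$
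By the choice of $\beta$, the relevant ratio is below 1 on $[1,b]$. It is therefore bounded away from 1 on a convex open complex neighbourhood of this segment.

Since $\mathrm E_b[Z^2]<\infty$, the Cauchy–Schwarz inequality shows that
$$f(\zeta)=\sum_{n\ge0}\mathrm E_b[ZL_n(\zeta);\tau=n]$$
converges uniformly on that neighbourhood. Each term is $\zeta^n$ times an absolutely convergent Laplace transform, so $f$ is holomorphic.

For real $\zeta>a$ close to $b$, the Pareto law with index $\zeta$ belongs to $\mathcal L^a$. Unbiasedness gives $f(\zeta)=\zeta/(\zeta-1)$. Hence $(\zeta-1)f(\zeta)=\zeta$ on the whole neighbourhood, which is impossible at $\zeta=1$.

For $s=2$, note that $a^{-1}/(a-2\varepsilon)=1/(1-\varepsilon^2)$, which is the first bound in (6). ∎

### Proof of Corollary 1

Let $a=1+1/N$. Averaging over $G$ and using (1) shows that (2) is unbiased. By independence of increments and (1), as in Walter (2017, Section 3.1),
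$$\mathrm E[\widehat Z_N^2]=2\int_0^\infty\int_0^xp_x\,p_{x'}^{2/a-1}\,\mathrm dx'\,\mathrm dx .$$
Markov's inequality gives $p_{x'}\le\mathrm E[X^a]x'^{-a}$, so
$$\mathrm E[\widehat Z_N^2]\le\frac{2\,\mathrm E[X^a]^{2/a-1}}{a-1}\int_0^\infty x^{a-1}p_x\,\mathrm dx=\frac{2\,\mathrm E[X^a]^{2/a}}{a(a-1)}<\infty .$$
The budget $N+G$ has exponential moments of all orders below $-\log(1-1/N^2)$, which matches (6).

For general $\varepsilon$, estimator (2) with $N=\lceil1/\varepsilon\rceil$ is valid on $\mathcal L^{1+\varepsilon}$. Together with (6), this gives the equivalent. ∎

### Proof of Proposition 6

Write $\Lambda=\Lambda(e^y)$. Call $\mathcal E$ the event $Q_{n_0}\le\kappa n_0$, on which the algorithm goes beyond step 2. Set $\nu=n_0$ outside $\mathcal E$. If $\Lambda=\infty$, step 2 returns 0 and all the conclusions below hold. So assume $\Lambda<\infty$. The $D_i$ are then *iid* Poisson with mean $\Lambda$.

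*Unbiasedness.* On $\{Q_{n_0}=j\}$ with $j\ge j_0$, the average of $\hat p_y$ over $G$ is
$$(1-1/n_0)^j=\mathrm P[D_1=0\mid Q_{n_0}=j].$$
The event $\mathcal E\cap\{\nu=n,Q_n=j\}$ is the conditioning event in $w(n,j)$, intersected when $n<y$ with $\{D_{n+1}>\kappa(n+1)-j\}$. The latter is independent of $D_1,\dots,D_n$. So the conditional probability of $D_1=0$ on this event is $w(n,j)$.

These events form a partition. Hence $\mathrm E[\hat p_y]=\mathrm P[D_1=0]=p_{e^y}$. Term $y$ of (7) therefore has mean $\int_{e^y}^{e^{y+1}}p_x\,\mathrm dx$, and $\mathrm E[Z]=m$.

*A bound on the weights.* We use the cycle argument of Dvoretzky and Motzkin (1947). Suppose $Q_n=j\le\kappa n$, and shift $(D_1,\dots,D_n)$ cyclically so that it starts just after a maximiser of $Q_i-ij/n$. For each $i$, the $i$-th partial sum is then at most $ij/n\le\kappa i$. By exchangeability, the constraint in $w(n,j)$ has probability at least $1/n$ given $Q_n=j$. Thus $w(n,j)\le n(1-1/n)^j$, and
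$$w(n,j)^2\le n^2e^{-\alpha_nj},\qquad \alpha_n=\frac2n+\frac1{n^2}. \tag{12}$$

*Notation.* Put
$$t=(1+z)\varepsilon,\qquad a_-=1+\varepsilon-\varepsilon^2,\qquad I=a_-(1-e^{-t})-t(1-z\varepsilon)=\frac{t^2}2+O(\varepsilon^3).$$
The constants in $O(\cdot)$, and the meaning of "small $\varepsilon$", depend only on $z$ and $\beta_0$. For small $\varepsilon$ we have $\beta<I$ and $\beta<1/n_0$.

By Markov's inequality, $\Lambda\ge ay-\log\mathrm E[X^a]\ge a_-y$ for large $y$, where "large" may depend on $\mu$ and $\varepsilon$. For such $y$,
$$\mathrm P[Q_n\le\kappa n]\le\mathrm E\big[e^{t(\kappa n-Q_n)}\big]\le e^{-nyI}. \tag{13}$$

*Cost.* When level $y$ is simulated, it takes $\tau_y\le(\kappa+3)(\nu+1)+G$ calls, including $\xi_y$. Here $\nu\le y$, and $G$ is independent of $\nu$ with $\mathrm E[e^{\beta G}]<\infty$. So $\mathrm E[e^{\beta\tau_y}]$ is finite for every $y$.

For large $y$ we have $\kappa+3\le y$, and (13) gives
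$$\mathrm E[e^{\beta\tau_y}]\le C\Big(e^{\beta y(n_0+1)}+\sum_{n>n_0}e^{\beta y(n+1)-nyI}\Big)\le Ce^{\beta y(n_0+1)}.$$
Thus $\mathrm E[e^{\beta B_y\tau_y}]\le1+Ce^{-\beta y}$. The product over $y$ converges, so $\mathrm E[e^{\beta\tau}]<\infty$.

*Variance.* Let $y$ be large and $n_0\le n<y$. On $\mathcal E\cap\{\nu=n\}$, the variable $U=\kappa n-Q_n$ satisfies $0\le U<D_{n+1}-\kappa$. With $\alpha'=\max(\alpha_n-t,0)=O(\varepsilon^{2/3})$, bound (12) gives on this event
$$\hat p_y^2\le n^2e^{-2\kappa-\kappa/n}e^{\alpha_nU}\le n^2e^{-2\kappa-\kappa/n}\,e^{tU+\alpha'(D_{n+1}-\kappa)}.$$
The last exponential has expectation
$$\exp\Big\{(nt-\alpha')\kappa-\Lambda\big[n(1-e^{-t})-(e^{\alpha'}-1)\big]\Big\}.$$
For small $\varepsilon$ the square bracket is positive, since its first term is at least of order $\varepsilon^{1/3}$ and its second is $O(\varepsilon^{2/3})$. We may thus replace $\Lambda$ by its lower bound $a_-y$. As
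$$a_-(e^{\alpha'}-1)-\alpha'(1-z\varepsilon)=O(\varepsilon^{4/3}),$$
we obtain
$$\mathrm E[\hat p_y^2;\mathcal E,\nu=n]\le y^2\exp\Big\{-y\Big[2(1-z\varepsilon)+\frac{1-z\varepsilon}n+nI+O(\varepsilon^{4/3})\Big]\Big\}.$$
By the inequality of arithmetic and geometric means,
$$\frac{1-z\varepsilon}n+nI\ge2\sqrt{(1-z\varepsilon)I}=\sqrt2(1+z)\varepsilon+O(\varepsilon^2).$$
The bracket in the exponent is therefore at least $2+\omega\varepsilon+O(\varepsilon^{4/3})$, where $\omega=\sqrt2(1+z)-2z$. This constant is positive because $z<1+\sqrt2$.

Two cases remain. Outside $\mathcal E$, we have $\hat p_y^2\le e^{-2\kappa-\kappa/n_0}\le e^{-(2+\omega\varepsilon)y}$ for small $\varepsilon$, since $1/n_0$ is of order $\varepsilon^{2/3}$. The event $\mathcal E\cap\{\nu=y\}$ has probability at most $e^{-y^2I}$ by (13), and $\hat p_y\le1$.

Altogether, $\mathrm E[\hat p_y^2]\le e^{-(2+\omega\varepsilon/2)y}$ for small $\varepsilon$ and large $y$. Term $y$ of (7) then has second moment at most
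$$\pi_y^{-1}e^{2y+2}\,\mathrm E[\hat p_y^2]\le e^2\exp\big\{-y\big[\omega\varepsilon/2-\beta(n_0+2)\big]\big\}.$$
Since $\beta(n_0+2)=O(\varepsilon^{4/3})$, this is summable in $y$ for small $\varepsilon$. The finitely many remaining terms are bounded. By independence, $\mathrm E[Z^2]<\infty$. ∎

### Proof of Corollary 2

For fixed $s>2$, the second bound in (6) equals
$$\frac{s(s-1)}{s-2}\,\varepsilon^2+O(\varepsilon^3).$$
At $s=2+\sqrt2$ the coefficient is $3+2\sqrt2$.

Conversely, Proposition 6 gives $\liminf_{\varepsilon\to0}\beta_{\rm free}(1+\varepsilon)/\varepsilon^2\ge(1+z)^2/2$ for every $z\in(0,1+\sqrt2)$. This tends to $3+2\sqrt2$ as $z\uparrow1+\sqrt2$. The limit of the ratio follows from Corollary 1. ∎

## References

Bhattacharyya A (1946) On some analogues of the amount of information and their use in statistical estimation. Sankhyā 8

Blackwell D (1947) Conditional expectation and unbiased sequential estimation. Ann Math Stat 18

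Burkholder DL (1973) Distribution function inequalities for martingales. Ann Probab 1

Dvoretzky A, Motzkin T (1947) A problem of arrangements. Duke Math J 14

Girshick MA, Mosteller F, Savage LJ (1946) Unbiased estimates for certain binomial sampling problems with applications. Ann Math Stat 17

Glynn PW, Whitt W (1992) The asymptotic efficiency of simulation estimators. Oper Res 40

Grigelionis B, Mackevičius V (2003) The finiteness of moments of a stochastic exponential. Stat Probab Lett 64

Guyader A, Hengartner N, Matzner-Løber E (2011) Simulation and estimation of extreme quantiles and extreme probabilities. Appl Math Optim 64

Higson E, Handley W, Hobson M, Lasenby A (2019) Dynamic nested sampling: an improved algorithm for parameter estimation and evidence calculation. Stat Comput 29. arXiv:1704.03459

Huber M, Schott S (2011) Using TPA for Bayesian inference. In: Bayesian Statistics 9. Oxford University Press

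Jacob PE, Thiery AH (2015) On nonnegative unbiased estimators. Ann Stat 43. arXiv:1309.6473

Kahalé N (2019) Optimal unbiased estimators via convex hulls. arXiv:1909.02876

Kolmogorov V (2018) A faster approximation algorithm for the Gibbs partition function. In: Conference on Learning Theory. arXiv:1608.04223

McLeish D (2011) A general method for debiasing a Monte Carlo estimator. Monte Carlo Methods Appl 17. arXiv:1005.2228

Rhee CH, Glynn PW (2015) Unbiased estimation with square root convergence for SDE models. Oper Res 63

Rosenthal HP (1970) On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. Israel J Math 8

Salomone R, South LF, Drovandi CC, Kroese DP (2018) Unbiased and consistent nested sampling via sequential Monte Carlo. arXiv:1805.03924

Seth GR (1949) On the variance of estimates. Ann Math Stat 20

Skilling J (2006) Nested sampling for general Bayesian computation. Bayesian Anal 1

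Vihola M (2018) Unbiased estimators and multilevel Monte Carlo. Oper Res 66. arXiv:1512.01022

Walter C (2017) Point process-based Monte Carlo estimation. Stat Comput 27. arXiv:1412.6368

*Where curvature matters in adaptive estimation of nested expectations.* Preprint, arXiv:2612.50848

Wolfowitz J (1947) The efficiency of sequential estimates and Wald's equation for sequential processes. Ann Math Stat 18
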